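# Minimax Error Analysis for Networks of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the joint identification of $m$ linear dynamical systems of dimension $d$ whose system matrices are smooth on a known graph. Each system is observed for $T$ steps, has bounded operator norm, and need not be stable. Upper bounds for this problem are known under restrictive conditions, but its minimax error has remained open. We show that the error undergoes a sharp transition at $T=d$. For $T\ge(1+\varepsilon)d$, we determine it up to constants on every weighted graph. A graph Laplacian regularized estimator attains it, and each trajectory is worth $T$ independent samples. For $T\le(1-\varepsilon)d$ and any fixed norm bound above one, each trajectory is worth only logarithmically many samples. This holds even if all systems are nilpotent and differ by polynomially small amounts. In this regime we determine the error up to a logarithm on every graph, and up to constants when the low graph frequencies are spread over many vertices.

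## 1 Introduction

We study the estimation of matrices $A_1^*,\dots,A_m^*\in\mathbb R^{d\times d}$ from one trajectory of each system $x_{i,t+1}=A_i^*x_{i,t}+\eta_{i,t+1}$. The systems sit on the vertices of a graph, and the sum of $\|A_i^*-A_j^*\|_F^2$ over its edges is at most $S$. Such collections arise for brain activity across subjects, flight dynamics across altitudes, and air quality across monitoring stations. Individual trajectories are often short, so information must be shared along the graph.

The problem was posed by Tyagi (2024), who analyzed least squares with a Laplacian penalty. That analysis needs $T\gtrsim d\log m$. On the path graph it gives a mean squared error of order $(S/m)^{1/5}$, multiplied by a power of $T$ whose exponent can grow with $d$. Tyagi regards both the condition on $T$ and this factor as artefacts, and expects the exponent $1/3$. To our knowledge, no matching lower bound is known. It is therefore open what the optimal error is, and whether short or non-mixing trajectories are intrinsically harder.

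In this paper, we answer these questions. Our starting point is an idea of Yang, Dong and Toni (2019): in the basic inequality for a Laplacian regularized estimator, the penalty contributes curvature of its own, proportional to a Laplacian eigenvalue. We let the penalty supply all the curvature at high graph frequencies. The data then need to supply curvature only at low frequencies, and only after pooling. This allows a loss that is singular at every vertex but has an unbiased gradient for stable and explosive systems alike.

Our contributions are the following:

- we find the minimax error on every graph for $T\ge(1+\varepsilon)d$, with no logarithmic factor and no dependence on mixing;
- we prove on every graph that, for $T\le(1-\varepsilon)d$, slight heterogeneity can make all but logarithmically many steps useless;
- we show that this logarithm is attained, by a matching estimator;
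- we evaluate the rates on grids, and obtain the exponent $1/3$ on the path.

Section 2 reviews related work. Section 3 defines the problem and the estimator. Sections 4 and 5 contain the results and their proofs, Section 6 gives examples, and Section 7 concludes. The appendices prove the remaining lemmas.

**Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Projections onto convex sets of matrices are taken in the Frobenius norm. The constants $c,C>0$ may change between lines and are absolute unless subscripted. The squared Hellinger distance is $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le h^2\le\mathrm{KL}$.

## 2 Related work

Finite-sample identification of one system was studied by Simchowitz et al. (2018) and Sarkar and Rakhlin (2019). The latter also show that least squares can be inconsistent for explosive systems. Dean et al. (2020) use one transition from each of many trajectories. Tu, Frostig and Soltanolkotabi (2022) show that $m\gtrsim d$ trajectories of the *same* system behave like $mT$ independent samples. Our lower bound shows that this conclusion can fail under polynomially small heterogeneity.

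For different but related systems, Modi et al. (2021) assume a shared basis of matrices. The closest work is Tyagi (2024). Besides the result above, it treats a subspace estimator that allows $T=2$, requires delocalized Laplacian eigenvectors, and is informative for $S=o(m^{-1/3})$. Donnat, Klopp and Tyagi (2025) give upper bounds for a total variation penalty. For fixed designs, Tyagi (2025) bounds the curvature of a singular loss plus a Laplacian penalty through $\lambda_2$, and notes that the bound is uninformative on the path. These three works allow sub-Gaussian noise, whereas our sharp results assume Gaussian noise. Sadhanala, Wang and Tibshirani (2016) give the rates for denoising on grids.

Yang et al. (2019) work in the framework of Negahban et al. (2012). They assume a strongly convex loss and a negligible error along the kernel of the Laplacian. We adopt their proof strategy but need neither assumption.

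Several other tools are borrowed. Our loss is a weighted form of score matching (Hyvärinen, 2007), analyzed by the identities of Stein (1981) and Bellec and Zhang (2021). Lemma 1 uses the PAC-Bayesian method for quadratic forms (Oliveira, 2016). The semidefinite program below follows the theory of linear minimax estimation (Donoho, Liu and MacGibbon, 1990; Juditsky and Nemirovski, 2018). Our lower bound is an incidental parameter effect in the sense of Neyman and Scott (1948). Tsiamis and Pappas (2021) also use chains to build hard systems. Their chains attenuate a degenerate noise, while ours amplify an isotropic one.

## 3 Graph Laplacian regularized identification

We first fix the graph notation, and then state the problem and the estimator.

### 3.1 Graph Laplacian and matrix-valued signals

Let $\mathcal G$ be an undirected graph on $m$ vertices with weights $w_{ij}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_m$, and we set $\lambda_{m+1}=\infty$. Fix an orthonormal eigenbasis. Let $P_\tau$ project onto its first $\tau$ vectors, and let $g_\tau=\max_i(P_\tau)_{ii}$ be the largest leverage.

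A signal $A=(A_1,\dots,A_m)$ assigns a matrix to each vertex. We write $\|A\|_F^2=\sum_i\|A_i\|_F^2$, and an $m\times m$ matrix $K$ acts by $(KA)_i=\sum_jK_{ij}A_j$. The Laplacian quadratic form satisfies

$$\mathcal E(A):=\sum_{i<j}w_{ij}\|A_i-A_j\|_F^2=\langle A,LA\rangle,\qquad \|(I-P_\tau)A\|_F^2\le\frac{\mathcal E(A)}{\lambda_{\tau+1}}.\tag{1}$$

### 3.2 The estimation problem

At each vertex we observe $x_{i,1},\dots,x_{i,T+1}$, where

$$x_{i,t+1}=A_i^*x_{i,t}+\eta_{i,t+1},\qquad x_{i,0}=0,\tag{2}$$

and the $\eta_{i,t}$ are independent $\mathcal N(0,I_d)$. For $S>0$ and $1\le R\le2$, the parameter class and the minimax error are

$$\mathcal A=\{A:\ \mathcal E(A)\le S,\ \max_i\|A_i\|\le R\},\qquad \mathfrak M=\inf_{\hat A}\sup_{A^*\in\mathcal A}\mathbb E\|\hat A-A^*\|_F^2 .$$

The restriction $R\le2$ only serves to make the constants absolute.

We estimate the extended parameter

$$\Theta_i^*=(I+A_i^{*\top}A_i^*,\ -A_i^*,\ -A_i^{*\top})\in\mathbb R^{d\times3d}.$$

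For $A^*\in\mathcal A$, its rows have norm at most $6$, and $\mathcal E(\Theta^*)\le18S$. Let $X_i\in\mathbb R^{3d\times T}$ have columns $(x_{i,t},x_{i,t-1},x_{i,t+1})$ for $1\le t\le T$. Define

$$Z_i=(TI+X_iX_i^\top)^{-1}X_i,\qquad H_i=X_iZ_i^\top,\qquad (D_i)_{ab}=\sum_{t=1}^T\frac{\partial (Z_i)_{bt}}{\partial x_{i,t}(a)}.$$

These are explicit functions of the data, and $0\preceq H_i\preceq I$.

Choose $\tau$ with $\lambda_{\tau+1}>0$, and put $P=P_\tau$ and $\alpha=1/\lambda_{\tau+1}$. The estimator solves the convex program

$$\hat\Theta\in\arg\min_\Theta\ \mathcal L(\Theta)+\alpha\,\mathcal E(\Theta),\qquad \mathcal L(\Theta)=\sum_i\Big[\tfrac12\|(P\Theta)_iH_i^{1/2}\|_F^2-\langle(P\Theta)_i,D_i\rangle\Big],\tag{3}$$

where every row of every $\Theta_i$ is constrained to have norm at most $6$. We let $\hat A_i$ be minus the middle block of $\hat\Theta_i$.

## 4 Estimation error analysis

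We introduce the quantities that describe the error, explain the strong convexity of (3), and then state the results.

### 4.1 Key notations

For an effective trajectory length $n\ge1$, define

$$\Psi(n)=\max\Big\{d^2\operatorname{tr}\Omega:\ 0\preceq\Omega\preceq \tfrac1nI_m,\ \ d^2\operatorname{tr}(L\Omega)\le S,\ \ \Omega_{ii}\le\tfrac1d\ \text{ for all } i\Big\}.\tag{4}$$

One may read $\Omega$ as the prior covariance of a single matrix entry across the graph. The constraints express indistinguishability, smoothness and bounded operator norm. The function $\Psi$ is nonincreasing, and rescaling $\Omega$ shows that $n\Psi(n)$ is nondecreasing.

Usually $\Psi$ reduces to a bias–variance trade-off. Put

$$\mathcal B_\tau(n)=\frac{d^2\tau}{n}+\frac{S}{\lambda_{\tau+1}},\qquad \tau(n)=\max\Big\{\tau\le m:\ \tau\lambda_\tau\le \frac{nS}{d^2}\Big\}.$$

Since $I\preceq P_\tau+L/\lambda_{\tau+1}$, we have $\Psi(n)\le\mathcal B_\tau(n)$ for all $\tau$. Conversely,

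$$\mathcal B_{\tau(n)}(n)\le\frac{3d^2\tau(n)}n\le3\Psi(n)\qquad\text{if } g_{\tau(n)}\le \frac nd.\tag{5}$$

The first inequality follows from the maximality of $\tau(n)$, and the second from the feasibility of $\Omega=P_{\tau(n)}/n$. The condition in (5) is automatic for $n\ge d$.

Finally, set

$$\ell=\log\Big(d+\frac{\operatorname{tr}L}{S}\Big),\qquad n_*=\min\Big\{T,\ \Big\lceil\frac{\ell}{\log R}\Big\rceil\Big\},\tag{6}$$

with $n_*=T$ when $R=1$.

### 4.2 Strong convexity

The remainder of the first-order Taylor expansion of $\mathcal L$ in direction $\Delta$ is

$$\delta\mathcal L(\Delta)=\tfrac12\sum_i\|(P\Delta)_iH_i^{1/2}\|_F^2 .$$

It vanishes at high frequencies, and every $H_i$ is singular when $T<3d$. We therefore ask for curvature only from the loss and the penalty together:

$$2\,\delta\mathcal L(\Delta)+\alpha\,\mathcal E(\Delta)\ \ge\ \kappa\|\Delta\|_F^2-\zeta .\tag{7}$$

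The tolerance $\zeta$ accounts for regions of the graph where the data happen to be uninformative. We will prove (7) with a tolerance no larger than the statistical error.

### 4.3 Main results

Fix $\varepsilon\in(0,1)$.

**Theorem 1 (long trajectories).** *Let $T\ge(1+\varepsilon)d$. On every graph and for every $A^*\in\mathcal A$, the estimator (3) satisfies*

$$\mathbb E\|\hat A-A^*\|_F^2\le C_\varepsilon\Big(\frac{d^2\tau}{T}+\frac S{\lambda_{\tau+1}}\Big).$$

*It is minimax optimal for $\tau=\tau(T)$, and $c\,\Psi(T)\le\mathfrak M\le C_\varepsilon\Psi(T)$.*

**Theorem 2 (short trajectories).** *Let $T\le(1-\varepsilon)d$ and $d\ge2/\varepsilon$.*

*(i) On every graph,*

$$c\,\varepsilon^2\,\Psi(n_*)\le\mathfrak M\le13\,\Psi(1)\le13\,n_*\Psi(n_*).$$

*The lower bound holds even if every $A_i^*$ is known to be nilpotent.*

*(ii) There is an absolute constant $C_0$ such that, if $g_{\tau(n_*)}\le\min\{e^{-\beta\ell},(d\log3m)^{-C_0}\}$ for some $\beta\in(0,1]$, then $\mathfrak M\le(C/\beta)\Psi(n_*)$.*

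We interpret these results as follows.

(a) Theorem 1 involves no Gramian, Jordan structure or delocalization condition. It covers unit roots and explosive systems such as $2I$.

(b) The bounds $c\Psi(T)\le\mathfrak M\le13\Psi(1)$ are proved for all $T$ and $d$. Together with Theorem 1, they give $\mathfrak M\asymp\Psi(T)$ for every graph and every $T\ge1$ when $d$ is bounded.

(c) Under the leverage condition in (ii), short trajectories keep their full value if $R=1$. For fixed $R>1$, their value stops growing after about $\ell$ steps. The cause is transient growth, since the hard systems have spectral radius zero.

The transition is already present for almost identical systems.

**Corollary 1.** *Let $\mathcal G$ be connected and unweighted. Let $R=2$, $S=m^{-p}$ with $p\ge3$, $d\ge2/\varepsilon$, and $m\ge d^C$ for a large enough absolute $C$. Up to constants depending on $\varepsilon$ and $p$,*

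$$\mathfrak M\asymp\begin{cases}d^2/\min\{T,\log m\},& T\le(1-\varepsilon)d,\\ d^2/T,&(1+\varepsilon)d\le T\le m.\end{cases}$$

Indeed, such graphs have $\lambda_2\ge m^{-2}$, so $\tau(n)=1$ for $n\le m$. Also $g_1=1/m$ and $\log m\le\ell\le(p+3)\log m$, so both theorems and (5) apply. When $m$ is polynomial in $d$, the error drops by a factor of order $d/\log d$ as $T$ crosses $d$.

## 5 Proofs

We first state the lemmas, then prove the two theorems and Lemma 1. Lemmas 2–6 are proved in Appendices A–E.

### 5.1 Lemmas

**Lemma 1.** *Let $T\ge(1+\varepsilon)d$. There are $\kappa=\kappa(\varepsilon)>0$ and a random $\zeta\ge0$ with $\mathbb E\zeta\le C_\varepsilon d^2\tau/T$ such that (7) holds simultaneously for all signals $\Delta$ whose rows have norm at most $12$.*

**Lemma 2.** *The matrices $N_i=D_i-\Theta_i^*H_i$ satisfy $\mathbb EN_i=0$ and $\mathbb E\|N_i\|_F^2\le Cd^2/T$.*

**Lemma 3.** *Let $T\ge(1+\varepsilon)d$. There is $\kappa_0=\kappa_0(\varepsilon)\in(0,1]$ such that $\mathbb E\exp(-Tv^\top H_iv)\le e^{-\kappa_0T}$ for every unit vector $v$.*

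**Lemma 4.** *Let $q\le d$. Let $Q_B$ be laws indexed by $q\times q$ matrices with $\|B\|\le\frac12$, and suppose that $h^2(Q_B,Q_{B'})\le n\|B-B'\|_F^2$. Given a sample from $\bigotimes_iQ_{B_i}$, the minimax squared error over signals with $\mathcal E(B)\le S/2$ is at least $c(q/d)^2\Psi(n)$.*

**Lemma 5.** *Let $1<R\le2$, $e^\ell\ge\max\{T,3\}$ and $\delta=e^{-2\ell}$. Let $J$ be the lower shift matrix on $\mathbb R^T$. Let $z_t$ follow (2) with system matrix $\sqrt R\,J$, and put $V=[z_1,\dots,z_T]$. Then*

$$\mathbb E\operatorname{tr}(I+\delta^2V^\top V)^{-1}\le3\lceil24\ell/\log R\rceil+4 .$$

**Lemma 6.** *(i) For all $T$ and $d$, $\mathfrak M\le13\Psi(1)$. (ii) There is an absolute $C_1\ge1$ such that, for any integer $4\le n\le T$ with $g_\tau\le(dnR^n\log3m)^{-C_1}$, we have $\mathfrak M\le C\mathcal B_\tau(n)$.*

### 5.2 Proof of Theorem 1

Let $\Delta=\hat\Theta-\Theta^*$. Since $\Theta^*$ is feasible in (3), comparing the two objective values gives

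$$\delta\mathcal L(\Delta)+\alpha\mathcal E(\Delta)\le-\langle\nabla\mathcal L(\Theta^*),\Delta\rangle-2\alpha\langle L\Theta^*,\Delta\rangle .$$

The last term is at most $\frac\alpha2\mathcal E(\Delta)+2\alpha\mathcal E(\Theta^*)$. Lemma 1 then yields

$$\kappa\|\Delta\|_F^2-\zeta\le2\|\nabla\mathcal L(\Theta^*)\|_F\|\Delta\|_F+72\alpha S,$$

and hence

$$\|\Delta\|_F^2\le C_\varepsilon\big(\|\nabla\mathcal L(\Theta^*)\|_F^2+\alpha S+\zeta\big).\tag{8}$$

The gradient is $-P(N+M)$, where $M_i=((I-P)\Theta^*)_iH_i$. By (1), $\|M\|_F^2\le18\alpha S$. The $N_i$ are independent, so Lemma 2 gives

$$\mathbb E\|PN\|_F^2=\sum_iP_{ii}\,\mathbb E\|N_i\|_F^2\le Cd^2\tau/T .$$

Taking expectations in (8) proves the error bound. By (5), it implies $\mathfrak M\le C_\varepsilon\Psi(T)$.

For the lower bound, let $Q_B$ be the law of (2) with matrix $B$, where $\|B\|\le\frac12$. Then $\mathbb Ex_tx_t^\top\preceq\frac43I$, so

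$$\mathrm{KL}(Q_B,Q_{B'})=\tfrac12\sum_{t=1}^T\mathbb E|(B-B')x_t|^2\le T\|B-B'\|_F^2 .$$

Lemma 4 with $q=d$ gives $\mathfrak M\ge c\Psi(T)$, for all $T$ and $d$. ∎

### 5.3 Proof of Theorem 2

**The hard systems.** Let $q=\lfloor(d-T)/2\rfloor\ge\varepsilon d/3$. Split the state into $u\in\mathbb R^q$, $z\in\mathbb R^T$ and $y\in\mathbb R^q$, leaving any remaining coordinate as pure noise. At vertex $i$, let

$$u_{t+1}=\eta^u_{t+1},\qquad z_{t+1}=\sqrt R\,Jz_t+\eta^z_{t+1},\qquad y_{t+1}=B_iu_t+F_iz_t+\eta^y_{t+1}.\tag{9}$$

The system matrix is strictly lower triangular, hence nilpotent. For $\|B_i\|\le\frac12$, its norm is at most $\sqrt R+\|F_i\|$. The chain $z$ grows in a new direction at each step, so a tiny unknown $F_i$ will hide $B_i$.

If $n_*=T$, take $F_i=0$. The Kullback–Leibler divergence at one vertex is $\frac T2\|B-B'\|_F^2$, and Lemma 4 gives the lower bound.

Suppose now that $n_*<T$. Since $d\ge3$, we have $\ell\ge1$ and thus $\log R\ge1/d$. Put $\delta=e^{-2\ell}$. Draw all entries of all $F_i$ independently from the density $f(s)=\delta^{-1}\cos^2(\pi s/2\delta)$ on $[-\delta,\delta]$. Because $qT\le d^2/4$, every draw satisfies

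$$\|F_i\|_F\le\frac{\delta d}2\le\frac1{2d}\le\frac{\log R}2\le R-\sqrt R,\qquad \mathcal E(F)\le\frac{\delta^2d^2\operatorname{tr}L}2\le\frac S2 .$$

So the systems belong to $\mathcal A$ whenever $\mathcal E(B)\le S/2$.

**The information in one trajectory.** Let $Q_B$ be the law of (9) averaged over $F_i$. Condition on the processes $u$ and $z$, whose law does not depend on $B$. Write $U=[u_1,\dots,u_T]$ and $V=[z_1,\dots,z_T]$.

The rows of $[y_2,\dots,y_{T+1}]$ are conditionally independent. Each has the form $U^\top b+V^\top\varphi+\eta$, where $b$ and $\varphi$ are rows of $B$ and $F_i$. Replacing $b$ by $b'$ shifts this vector by $s=U^\top(b'-b)$. For any decomposition $s=s_1+V^\top s_2$, the same shift results from moving $\eta$ by $s_1$ and $\varphi$ by $s_2$.

Shifting a density $f$ by $a$ costs at most $a^2\int((\sqrt f)')^2$ in $h^2$. This integral is $\pi^2/(4\delta^2)$ for our $f$, and $1/4$ for the standard Gaussian. By data processing, the cost for one row is at most

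$$3\min_{s_1+V^\top s_2=s}\big(|s_1|^2+\delta^{-2}|s_2|^2\big)=3\,s^\top(I+\delta^2V^\top V)^{-1}s .$$

The vector $s$ is $\mathcal N(0,|b-b'|^2I_T)$ and is independent of $V$. Summing over rows, taking expectations and applying Lemma 5, we obtain

$$h^2(Q_B,Q_{B'})\le Cn_*\|B-B'\|_F^2 .$$

The worst-case error is at least the error averaged over $F$. Lemma 4 therefore gives $\mathfrak M\ge c\varepsilon^2\Psi(Cn_*)\ge c'\varepsilon^2\Psi(n_*)$.

**Upper bounds.** Lemma 6(i) completes part (i). For part (ii), put $C_0=4C_1$, $\tau=\tau(n_*)$ and $n=\lfloor\beta n_*/(4C_1)\rfloor$. If $n<4$, then $n_*\le16C_1/\beta$ and part (i) suffices.

Otherwise, $n_*\log R\le2\ell$ gives $R^{nC_1}\le e^{\beta\ell/2}\le g_\tau^{-1/2}$. Also, $n\le d$ gives $(dn\log3m)^{C_1}\le g_\tau^{-1/2}$. Thus Lemma 6(ii) applies. Since $g_\tau\le1/d$, so does (5), and

$$\mathfrak M\le C\mathcal B_\tau(n)\le C\frac{n_*}{n}\mathcal B_\tau(n_*)\le\frac C\beta\Psi(n_*).\qquad∎$$

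### 5.4 Proof of Lemma 1

For a vector signal $v\in(\mathbb R^{3d})^m$, put $Q(v)=\sum_iv_i^\top H_iv_i$. Define

$$\phi(a)=\min\{|a|^2,1\},\qquad f(v)=T\Big(\kappa_0\sum_i\phi(v_i)-Q(v)\Big).$$

For $a\ne0$ and $\bar a=a/|a|$, we have $a^\top H_ia\ge\phi(a)\,\bar a^\top H_i\bar a$. Since $\phi(a)\le1$, Jensen's inequality and Lemma 3 give $\mathbb Ee^{-Ta^\top H_ia}\le e^{-\kappa_0T\phi(a)}$. By independence of the vertices, $\mathbb Ee^{f(v)}\le1$ for each fixed $v$.

For $v=Pv$, let $\pi_v=\mathcal N(v,\sigma^2P\otimes I_{3d})$ with $\sigma^2=576/(\kappa_0T)$. Put $\zeta_0=\log_+\int e^f\,d\pi_0$, so that $\mathbb E\zeta_0\le1$. The Donsker–Varadhan inequality gives, for all such $v$ simultaneously,

$$\int f\,d\pi_v\le\frac{|v|^2}{2\sigma^2}+\zeta_0 .$$

Under $\pi_v$, the $i$-th component has norm at least $|v_i|$ with probability at least $\frac12$, by symmetry. Also $\int Q\,d\pi_v\le Q(v)+3d\tau\sigma^2$. Therefore

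$$Q(v)\ge\frac{\kappa_0}2\sum_i\phi(v_i)-\frac{\kappa_0}{1152}|v|^2-3d\tau\sigma^2-\frac{\zeta_0}T.\tag{10}$$

Now let $\max_i|u_i|\le12$ and $v=Pu$. Since $\sqrt\phi$ is 1-Lipschitz,

$$|u_i|^2/144\le\phi(u_i)\le2\phi(v_i)+2|u_i-v_i|^2 .$$

The penalty controls the last term, because $|u-v|^2\le\alpha\mathcal E(u)$ by (1). Substituting in (10) and using $|v|\le|u|$, we get

$$Q(Pu)+\alpha\mathcal E(u)\ge\frac{\kappa_0}{1152}|u|^2-3d\tau\sigma^2-\frac{\zeta_0}T .$$

Summing over the $d$ rows of $\Delta$ proves (7), with $\kappa=\kappa_0/1152$ and $\zeta=3d^2\tau\sigma^2+d\zeta_0/T$. ∎

## 6 Examples

Consider the $\nu$-dimensional grid with equal sides, for fixed $\nu$. Its cosine eigenbasis satisfies $g_\tau\le2^\nu\tau/m$, and $\lambda_\tau\asymp(\tau/m)^{2/\nu}$ for $\tau\ge2$. Optimizing $\mathcal B_\tau(n)$ gives the mean squared error

$$\frac{\mathfrak M}m\asymp\frac{d^2}{mn}+\Big(\frac{d^2}n\Big)^{\frac2{\nu+2}}\Big(\frac Sm\Big)^{\frac\nu{\nu+2}}\tag{11}$$

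in each of the following cases.

- If $T\ge(1+\varepsilon)d$ and $S/m\le d^2/T$, then (11) holds with $n=T$.
- Under the assumptions of Theorem 2, let $m^{-1/\gamma}\le S\le m^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, and let $m\ge d^{C_{\gamma,\nu}}$. Then $\ell\asymp\log m$ and $g_{\tau(n_*)}\le C_\nu m^{-\gamma/3}$. Hence (11) holds with $n=\min\{T,\log m/\log R\}$.

On the path, the second term is $(d^2/n)^{2/3}(S/m)^{1/3}$. The exponent $1/3$ anticipated by Tyagi (2024) is thus the minimax exponent, and no factor growing with $T$ is needed. For short trajectories and $R>1$, however, no estimator can keep improving with $T$.

## 7 Conclusion

We have determined the minimax error of learning graph-smooth linear dynamical systems on either side of $T=d$. Above this threshold, the curvature of the Laplacian penalty and a pooled score matching loss recover the full value of each trajectory. Below it, transient growth can amplify small differences between systems until only logarithmically many steps remain informative.

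We have not determined the rate inside the window $T=(1\pm o(1))d$. On graphs that violate the leverage condition, the bounds of Theorem 2(i) differ by a factor of order $n_*$, which is logarithmic for fixed $R>1$ but equals $T$ for $R=1$. Our estimators also use knowledge of $S$ and of the noise law.

## Appendix A. Proof of Lemma 2

Drop the vertex index. The trajectory $x=(x_1,\dots,x_{T+1})$ is centered Gaussian. Its precision matrix $\mathcal J$ is given by $x^\top\mathcal Jx=\sum_{t=0}^T|x_{t+1}-A^*x_t|^2$, so $\|\mathcal J\|\le(1+R)^2\le9$. For $1\le t\le T$,

$$(\mathcal Jx)_t=x_t-A^*x_{t-1}-A^{*\top}(x_{t+1}-A^*x_t),$$

which is column $t$ of $\Theta^*X$.

Let $\xi$ be a bounded smooth vector field with bounded first and second derivatives, and put $\mathsf s(\xi)=\xi^\top\mathcal Jx-\operatorname{div}\xi$. Integration by parts gives the first- and second-order Stein identities

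$$\mathbb E\,\mathsf s(\xi)=0,\qquad\mathbb E\,\mathsf s(\xi)^2=\mathbb E\big[\xi^\top\mathcal J\xi+\operatorname{tr}((\nabla\xi)^2)\big].$$

Let $\xi^{ab}$ have component $Z_{bt}$ at coordinate $x_t(a)$ for each $t\le T$, and zero elsewhere. Then $N_{ab}=-\mathsf s(\xi^{ab})$, so $\mathbb EN=0$. Moreover,

$$\operatorname{tr}((\nabla\xi^{ab})^2)=\sum_{s,t\le T}\frac{\partial Z_{bt}}{\partial x_s(a)}\frac{\partial Z_{bs}}{\partial x_t(a)}\le\sum_{s,t\le T}\Big(\frac{\partial Z_{bt}}{\partial x_s(a)}\Big)^2 .$$

Summing over $a$ and $b$ gives $\mathbb E\|N\|_F^2\le9d\,\mathbb E\|Z\|_F^2+\mathbb E\|\nabla_xZ\|_F^2$.

The singular values of $Z$ have the form $s/(T+s^2)\le1/(2\sqrt T)$. Hence $\|Z\|_F^2\le3d/(4T)$. With $G=(TI+XX^\top)^{-1}$, the derivative of $Z$ is

$$\dot Z=G\dot X(I-X^\top GX)-Z\dot X^\top Z .$$

Thus $\|\dot Z\|_F\le\frac5{4T}\|\dot X\|_F\le\frac{5\sqrt3}{4T}|\dot x|$. As $x$ has $d(T+1)$ coordinates, $\|\nabla_xZ\|_F^2\le Cd/T$. ∎

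## Appendix B. Proof of Lemma 3

Diagonalizing $XX^\top$ shows that

$$v^\top Hv=\min_{a}\big\{T^{-1}|X^\top(v+a)|^2+|a|^2\big\}.\tag{12}$$

**Removing the large directions.** Although $X$ has $3d$ rows, only $d$ of its directions can be large. Since $\operatorname{Cov}(x)=\mathcal J^{-1}\succeq I/9$, we may write $x=x'+\gamma/3$, where $\gamma$ is standard Gaussian and independent of $x'$. Set $x'_0=\gamma_0=0$. Let $\Pi$ project $\mathbb R^T$ onto the kernel of $[x_0',\dots,x'_{T-1}]$. Its rank is at least $T-d\ge\varepsilon T/2$.

We have $[x_0,\dots,x_{T-1}]\Pi=\frac13[\gamma_0,\dots,\gamma_{T-1}]\Pi$. Applying (2) twice to reach the other two blocks of $X$ gives $\|X\Pi\|\le C(\|\gamma\|+\|\eta\|)$. Here $\gamma$ and $\eta$ are viewed as $d\times(T+1)$ standard Gaussian matrices. So $\|X\Pi\|\le C\sqrt T$ with probability at least $1-2e^{-T}$.

On this event, $|\Pi X^\top v|\le|X^\top(v+a)|+C\sqrt T|a|$ for all $a$. By (12),

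$$\mathbb Ee^{-Tv^\top Hv}\le2e^{-T}+\mathbb Ee^{-c|\Pi X^\top v|^2}.\tag{13}$$

**The remaining randomness.** Write $v=(v_1,v_2,v_3)$. Given $x'$, the vector $\Pi X^\top v$ is Gaussian with covariance $\Pi\Sigma\Pi/9$, where $\Sigma$ is the covariance of

$$(v_1^\top\gamma_t+v_2^\top\gamma_{t-1}+v_3^\top\gamma_{t+1})_{t\le T}.$$

Reading the indices modulo $T$ changes only the first and last entries of this vector. The covariance then becomes circulant, with eigenvalues $|p(\omega)|^2$, where $p(\omega)=v_2+v_1\omega+v_3\omega^2$ and $\omega^T=1$.

Suppose that $k\ge3$ of these eigenvalues are below $\rho$. Three of the corresponding roots of unity are at pairwise distance at least $ck/T$. Lagrange interpolation at these roots gives $|p|^2\le C\rho(T/k)^4$ on the unit circle. But $|p|^2$ has mean $1$ on the circle. For $\rho=c\varepsilon^4$, it follows that $k\le\varepsilon T/8$.

By interlacing, $\Sigma$ has at most $\varepsilon T/8+4$ eigenvalues below $\rho$. For $T\ge32/\varepsilon$, the matrix $\Pi\Sigma\Pi$ therefore has at least $\varepsilon T/4$ eigenvalues that are at least $\rho$. A nonzero mean can only decrease the Gaussian expectation in (13), so that expectation is at most $(1+c\rho)^{-\varepsilon T/8}$. This proves the lemma for $T\ge T_0(\varepsilon)$.

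Only finitely many pairs $(d,T)$ remain, and all have $T\ge2$. For these, $\mathbb Ee^{-Tv^\top Hv}<1$, because the second column of $X$ has a density. The expectation is continuous in $(A^*,v)$ on a compact set, so it suffices to decrease $\kappa_0$. ∎

## Appendix C. Proof of Lemma 4

We use Assouad's method with a projection at each vertex. Let $\Omega=\sum_j\omega_jf_jf_j^\top$ attain (4), with orthonormal $f_j$ and $0<\omega_j\le1/n$. Let the $\Xi_j$ be independent uniform $q\times q$ sign matrices, and put

$$Y_i=a\sum_j\sqrt{\omega_j}\,f_j(i)\,\Xi_j .$$

Then $\mathbb E\,\mathcal E(Y)=a^2q^2\operatorname{tr}(L\Omega)\le a^2S$. The entries of $Y_i$ are independent and sub-Gaussian with variance proxy $a^2\Omega_{ii}\le a^2/d$, so $\mathbb E\|Y_i\|\le Ca$. Choose an absolute $a\le\frac14$ such that

$$\mathbb P(\mathcal E(Y)>S/2)\le0.1,\qquad\mathbb P(\|Y_i\|>\tfrac12)\le0.1\quad\text{for each }i.$$

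Let $B_i$ be the projection of $Y_i$ onto $\{\|B\|\le\frac12\}$. Call $\Xi$ *good* if $\mathcal E(Y)\le S/2$. Projection is 1-Lipschitz, so a good $\Xi$ gives an admissible $B$.

Fix one sign, say entry $(b,b')$ of $\Xi_j$. Let $e$ be the unit signal whose $(b,b')$ entry at vertex $i$ is $f_j(i)$ and whose other entries vanish. These signals are orthonormal as the sign varies. Use superscripts $\pm$ for the two values of the chosen sign, so that $Y^+-Y^-=2a\sqrt{\omega_j}\,e$. The two laws of the data satisfy $h^2\le4a^2n\omega_j\le\frac14$, so their total variation distance is at most $\frac12$.

Consider the separation

$$s_e=\langle e,B^+-B^-\rangle=\sum_i\langle e_i,B_i^+-B_i^-\rangle .$$

Every term is nonnegative, because projection onto a convex set is monotone. The $i$-th term equals $2a\sqrt{\omega_j}f_j(i)^2$ if both $\|Y_i^\pm\|\le\frac12$. Let $G_e$ be the event that both $\Xi^\pm$ are good. For each $i$, these two events hold together with probability at least $0.6$. Hence $\mathbb E[s_e1_{G_e}]\ge a\sqrt{\omega_j}$.

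For any estimator of $\langle e,B\rangle$, the average of the two mean squared errors is at least $s_e^2(1-\mathrm{TV})/4\ge s_e^2/8$. Average the error over $\Xi$, discard the values that are not good, and sum over $e$. By Jensen's inequality, the worst-case error is at least

$$\frac18\sum_e\mathbb E[s_e^21_{G_e}]\ge\frac{a^2q^2}8\operatorname{tr}\Omega=\frac{a^2}8\Big(\frac qd\Big)^2\Psi(n).\qquad∎$$

## Appendix D. Proof of Lemma 5

Put $r=R^{1/4}$, $\sigma^2=1/(R-1)\ge1$ and $k=\lceil24\ell/\log R\rceil$, so that $r^k\ge e^{6\ell}$. The trace is at most $T$, so we may assume $T>2k$.

**A Toeplitz factorization.** The entries of $V$ satisfy $V_{jt}=r^2V_{j-1,t-1}+\eta_t(j)$, with zero boundary values. List the noise variables on the diagonal $j-t=h$ as $\eta_{h,1},\eta_{h,2},\dots$, and extend each list to an infinite independent sequence. With $p=\min\{j,t\}$,

$$V_{jt}=\sum_{s\le p}r^{2(p-s)}\eta_{h,s}=r^{2p}\xi_h-E_{jt},\qquad\xi_h=\sum_{s\ge1}r^{-2s}\eta_{h,s}.$$

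The $\xi_h$ are independent $\mathcal N(0,\sigma^2)$, and each tail sum $E_{jt}$ is $\mathcal N(0,\sigma^2)$. Since $2p=j+t-|h|$,

$$V=W\Gamma W-E,\qquad W=\operatorname{diag}(r,\dots,r^T),\qquad\Gamma_{jt}=r^{-|j-t|}\xi_{j-t}.$$

Let $\Gamma_k$ keep the diagonals of $\Gamma$ with $|h|\le k$. Let $\Gamma_\circ$ be the circulant matrix obtained by wrapping these diagonals around. Then $\operatorname{rank}(\Gamma_\circ-\Gamma_k)\le2k$.

The matrix $\Gamma_\circ$ is normal, and each of its eigenvalues is $\xi_0$ plus a variable independent of $\xi_0$. Each eigenvalue therefore has modulus below $\sigma/T^2$ with probability at most $T^{-2}$. By a union bound and Markov's inequality, with probability at least $1-3/T$,

$$\sigma_{\min}(\Gamma_\circ)\ge\sigma T^{-2},\qquad\|\Gamma-\Gamma_k\|\le\sigma T^2r^{-k},\qquad\|E\|\le\sigma T^2 .$$

**Counting small singular values.** Work on this event. Consider the vectors $a$ with $a_1=\dots=a_k=0$ and $(\Gamma_\circ-\Gamma_k)Wa=0$. They form a subspace of codimension at most $3k$. Since $W\succeq I$ and $|Wa|\ge r^k|a|$, they satisfy

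$$|Va|\ge\sigma(r^kT^{-2}-2T^2)|a|\ge(e^{4\ell}-2e^{2\ell})|a|\ge e^{3\ell}|a|\ge\frac T\delta|a| .$$

Thus all but $3k$ eigenvalues of $(I+\delta^2V^\top V)^{-1}$ are at most $T^{-2}$, and the trace is at most $3k+1$. The complementary event contributes at most $3$ to the expectation. ∎

## Appendix E. Proof of Lemma 6

**Part (i).** The matrices $Y_i=x_{i,2}x_{i,1}^\top$ are independent. They satisfy $\mathbb EY_i=A_i^*$ and $\mathbb E\|Y_i\|_F^2\le4d(d+2)+d^2\le13d^2$.

Dualize the scalar constraints in (4), which hold strictly at $\Omega=0$. This gives multipliers $\mu_0,\dots,\mu_m\ge0$ with

$$\Psi(1)=d^2\operatorname{tr}(I-K)_++\mu_0S+d\sum_{i\ge1}\mu_i,\qquad K=\mu_0L+\operatorname{diag}(\mu_1,\dots,\mu_m).$$

The positive part $\Phi=(I-K)_+$ satisfies $\Phi^2\preceq\Phi$ and $(I-\Phi)^2\preceq K$. Since $\|A_i^*\|_F^2\le4d$,

$$\mathbb E\|\Phi Y-A^*\|_F^2\le13d^2\operatorname{tr}\Phi+\langle A^*,KA^*\rangle\le13\Psi(1).$$

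**Part (ii).** Write $P=P_\tau$, $g=g_\tau$, $\mathcal B=\mathcal B_\tau(n)$ and $\Lambda=dnR^n\log3m\ge4$. We apply a one-step correction to a pilot estimate, and use a projection to limit its second-order bias.

*The estimator.* Let $\tilde A_i$ be the projection of $(PY)_i$ onto $\{\|A\|\le R\}$, and put $\Delta=A^*-\tilde A$. Then $\|\Delta_i\|\le4$ and $\mathbb E\|\Delta\|_F^2\le13n\mathcal B$. A bar denotes the average over $3\le t\le n$. Define

$$e_{i,t}=x_{i,t}-\tilde A_ix_{i,t-1},\qquad Y_i'=\tilde A_i+\overline{e_{i,t+1}e_{i,t}^\top}.$$

Let $\hat B$ be the projection of $PY'$ onto the convex set

$$\mathcal K=\{B:\ PB=B,\ \max_i\|B_i-(PY)_i\|_F\le\theta\},\qquad\theta=\Lambda^{C_2}\sqrt g,$$

where $C_2$ is a large absolute constant. The estimate $\check A_i$ is the projection of $\hat B_i$ onto $\{\|A\|\le R\}$.

*Expansion.* Substituting $e_t=\eta_t+\Delta_ix_{t-1}$ gives $Y_i'=A_i^*+\xi_i+b_i$, where

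$$\xi_i=\overline{\eta_{t+1}\eta_t^\top}+\overline{\eta_{t+1}x_{t-1}^\top}\,\Delta_i^\top+\Delta_i\big(\overline{x_t\eta_t^\top}-I\big),\qquad b_i=\Delta_i\,\overline{x_tx_{t-1}^\top}\,\Delta_i^\top .$$

Let $\mathcal F$ be generated by the first two states at all vertices. Given $\mathcal F$, the signal $\Delta$ is fixed and the $\xi_i$ are independent and centered. On the event $G_0=\{\max_i|x_{i,2}|\le\Lambda^C\}$, the states $x_2,\dots,x_n$ have conditional fourth moments at most $\Lambda^C$. Hence, on $G_0$,

$$\mathbb E[\|\xi_i\|_F^2\mid\mathcal F]\le Cd^2/n+\Lambda^C\|\Delta_i\|_F^2.$$

Multiplying by $P_{ii}$ and summing gives

$$\mathbb E[1_{G_0}\|P\xi\|_F^2]\le Cd^2\tau/n+g\Lambda^C\,\mathbb E\|\Delta\|_F^2.\tag{14}$$

*A good event.* A polynomial $f$ of degree at most two in Gaussian variables satisfies $\mathbb P(|f|>s\|f\|_{L^2})\le2e^{-cs}$ (Janson, 1997, Chapter 6). We apply this to four families:

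- the entries of $x_{i,2}$, whose $L^2$ norms are at most $\Lambda^C$;
- the entries of $\overline{x_{i,t}x_{i,t-1}^\top}$, with the same bound;
- the entries of $(P(Y-A^*))_i$, whose $L^2$ norms are at most $\Lambda^C\sqrt g$ because $\sum_jP_{ij}^2\le g$;
- the entries of $(P\xi)_i$, with this last bound, conditionally on $\mathcal F$ and on the event $G_0$.

Take $s=C\log(3mdn)$ and use a union bound. With probability at least $1-1/(mn)$, the event $G_0$ holds, $\|b_i\|_F\le\Lambda^C\|\Delta_i\|_F^2$ for all $i$, and $B^\circ:=P(A^*+\xi)$ belongs to $\mathcal K$.

*The error.* On this event, the projection inequality gives

$$\|\hat B-B^\circ\|_F^2\le\langle PY'-B^\circ,\hat B-B^\circ\rangle=\langle b,\hat B-B^\circ\rangle\le2\theta\sum_i\|b_i\|_F\le\Lambda^C\sqrt g\,\|\Delta\|_F^2 .$$

Also $\|B^\circ-A^*\|_F^2\le\|P\xi\|_F^2+S/\lambda_{\tau+1}$ by (1). Off the event, the error is at most $16md$, which contributes at most $16d/n\le16\mathcal B$. Combining these bounds with (14),

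$$\mathbb E\|\check A-A^*\|_F^2\le C\mathcal B+\Lambda^C\sqrt g\,\mathcal B .$$

The hypothesis $g\le\Lambda^{-C_1}$, with $C_1$ large enough, completes the proof. ∎
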